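\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,mathrsfs,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bomega}{\boldsymbol{\omega}}
\newcommand{\Cexp}{\mathcal{C}_{\rm exp}}
\newcommand{\CG}{\mathcal{C}_{\rm G}}

\title{\bf\large A Short Proof of the Asymptotic Optimality of\\
SPRT-based Best Arm Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the top-two sequential probability ratio test (TT-SPRT) of
Mukherjee and Tajer for best arm identification (BAI) with fixed confidence.
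Their main theorem states that TT-SPRT is $\delta$-PAC and asymptotically
$\beta$-optimal on every single-parameter exponential family bandit with a
unique best arm. A short proof of this theorem is given. It does not use the
convergence of the sampling proportions to an optimal allocation. Instead, a
pigeonhole step is repeated at most once per suboptimal arm, and the resulting
gains in evidence are added up by superadditivity. The proof has two
by-products: (1) a bound valid at every confidence level, with a remainder of
order $\sqrt{\log(1/\delta)}$, and (2) a short treatment of Gaussian bandits
without forced exploration.
\end{abstract}

\section{Introduction}

In fixed-confidence BAI, a learner samples $K$ arms sequentially and must name
the one with the largest mean, with an error probability below $\delta$. The
optimal sample complexity for exponential families was determined
in~\cite{GK}. Top-two algorithms~\cite{Russo} are a computationally cheap
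approach: they sample a leading arm with probability $\beta$ and a challenger
otherwise. Mukherjee and Tajer~\cite{MT} studied TT-SPRT, in which the
challenger minimizes a generalized log-likelihood ratio (GLLR). They proved its
$\beta$-optimality for exponential families~\cite[Theorem 3]{MT}, and, without
forced exploration, for Gaussian arms with distinct means~\cite[Theorem 5]{MT}.

The standard analysis of top-two algorithms is due to Qin, Klabjan, and
Russo~\cite{QKR}, and it is followed in~\cite{Shang,Revisited,MT}. One shows
that the optimal allocation is unique and equalizes the evidence against the
suboptimal arms. A perturbation argument then shows that over-sampled arms
eventually stop being challengers. It follows that, for each $\epsilon$, all
the sampling proportions are $\epsilon$-close to optimal after an integrable
time. Finally, this is transferred to the stopping statistic by continuity. For
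a related algorithm, convergence of the proportions is obtained from a fluid
limit in~\cite{BJA}.

Two more direct analyses are the closest to this paper. Jourdan and
Degenne~\cite{JD}, adapting an idea from~\cite{LGC}, find an over-sampled arm
by the pigeonhole principle and examine its last pull. That pull may occur long
before the horizon, and their bound for Gaussian arms loses a factor of $2$ at
$\beta=1/2$. The same loss occurs in~\cite{JDK}. Nguyen and Dam~\cite{ND}
obtain the exact constant for Bernoulli arms and a penalized challenger, with a
remainder of order $\sqrt{\log(1/\delta)\log\log(1/\delta)}$. As we do below,
they compare the GLLR with its value at the true means and bound the smallest
evidence from below, up to an additive error. Their analysis uses a discrete
allocation benchmark, time-uniform confidence bounds for the GLLRs, and
quantile bounds on a stabilization time.

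This paper starts from the last-pull argument of~\cite{JD} and adds one
observation: the argument can be \emph{restarted} at that last pull. The
evidence is superadditive in the sample counts, so the gains of successive
restarts add up. Each restart removes an arm for good, so there are fewer than
$K$ of them. The outcome is a deterministic lemma (Lemma~\ref{lem:growth}) that
gives the exact constant. It needs no uniqueness, equalization, or stability
property of the optimal allocation. Since its error is additive, the randomness
can then be handled by one Chernoff bound at a fixed accuracy and by Doob's
inequality.

No lemma on top-two algorithms is imported, and the sample complexity bound
uses only textbook probability. The error probability is controlled by the
deviation inequality of Kaufmann and Koolen~\cite{KK}, exactly as
in~\cite{MT}, whose stopping threshold is defined through that inequality.

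\section{BAI in Exponential Family Bandits}

Consider a non-degenerate family of densities $\exp(\theta x-b(\theta))$ with
respect to a reference measure on $\R$. Let $\Theta$ be the interior of its
natural parameter space. The distributions are indexed by their means
$x\in I\triangleq\dot b(\Theta)$, and we write
$\theta_x\triangleq\dot b^{-1}(x)$. For $y\in\R$ and $x\in I$, define
\begin{align}
d(y\|x)\triangleq\sup_{\theta\in\Theta}\{\theta y-b(\theta)\}
-\theta_xy+b(\theta_x)\;\ge\;0\ .
\end{align}
On $I\times I$, this is the Kullback-Leibler divergence, which is smooth and
vanishes only on the diagonal. When $d(y\|x)$ is finite, its derivative in
$\theta_x$ is $x-y$. Hence, $d(y\|x)$ does not decrease as $x$ moves away from
$y$. Furthermore, for weights $u,v\ge0$, the function
$x\mapsto u\,d(y\|x)+v\,d(z\|x)$ is minimized at the weighted average
$(uy+vz)/(u+v)$ whenever this point is in $I$. The infima in~\eqref{eq:C}
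and~\eqref{eq:GLLR} below therefore agree with the closed forms
in~\cite{MT}.

There are $K\ge2$ arms with means $\bmu\in I^K$, labeled so that
$\mu_1>\mu_i$ for all $i\ne1$. Suboptimal arms may have equal means. In round
$n$, the learner pulls arm $A_n$ and observes $X_n$. After $n$ rounds, arm $i$
has $T_{n,i}$ samples with average $\mu_{n,i}$. As usual, we realize the
rewards by an array $Y=(Y_{i,k})$ of independent variables, where the $k$-th
pull of arm $i$ returns $Y_{i,k}$. The average of $Y_{i,1},\dots,Y_{i,k}$ is
denoted by $\bar Y_{i,k}$. The learner stops at a time $\tau$ and outputs
$\hat A_\tau$.

\begin{definition}[$\delta$-PAC]
An algorithm is $\delta$-PAC if $\P(\tau<\infty,\ \hat A_\tau=1)>1-\delta$ on
every such instance.
\end{definition}

\begin{definition}[Problem Complexity]
For $\beta\in(0,1)$, let $\mathscr W(\beta)$ be the set of probability vectors
$\bomega$ on $[K]$ with $\omega_1=\beta$. Define
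\begin{align}\label{eq:C}
C_i(u,v)\triangleq\inf_{x\in I}\{u\,d(\mu_1\|x)+v\,d(\mu_i\|x)\}\ ,\qquad
\Gamma=\Gamma_{\bmu}(\beta)\triangleq
\max_{\bomega\in\mathscr W(\beta)}\min_{i\ne1}C_i(\beta,\omega_i)\ .
\end{align}
\end{definition}

\noindent Throughout, $\bomega$ is any maximizer. Since $C_i(\beta,v)>0$
exactly when $v>0$, we have $\Gamma>0$ and $\omega_i>0$ for all $i$. We also
set $p\triangleq\min\{\beta,1-\beta\}$.

\begin{definition}[$\beta$-optimality]
A $\delta$-PAC algorithm is asymptotically $\beta$-optimal if
$T_{n,1}/n\to\beta$ almost surely and
$\limsup_{\delta\to0}\E[\tau]/\log(1/\delta)\le1/\Gamma$.
\end{definition}

\section{The TT-SPRT Algorithm}

We recall the algorithm of~\cite[Algorithm 1]{MT}. Ties are broken arbitrarily.

\medskip\noindent\textbf{Test Statistics.} For $n\ge K$, the GLLR of arm $i$
against arm $j$ is
\begin{align}\label{eq:GLLR}
\Lambda_n(i,j)\triangleq\mathbf 1_{\{\mu_{n,i}>\mu_{n,j}\}}\cdot
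\inf_{x\in I}\{T_{n,i}\,d(\mu_{n,i}\|x)+T_{n,j}\,d(\mu_{n,j}\|x)\}\ .
\end{align}
The top arm, the challenger, and the stopping statistic are
\begin{align}
a_n^1\in\argmax_i\mu_{n,i}\ ,\qquad
a_n^2\in\argmin_{j\ne a_n^1}\Lambda_n(a_n^1,j)\ ,\qquad
Z_n\triangleq\Lambda_n(a_n^1,a_n^2)\ .
\end{align}

\noindent\textbf{Arm Selection Rule.} Let $D_1,D_2,\dots$ be independent
${\sf Bern}(\beta)$ variables, independent of $Y$. Round $n+1$ is
\emph{forced} if $\min_iT_{n,i}\le\lceil\sqrt{n/K}\rceil$, and then a
least-sampled arm is pulled. In particular, the first $K$ rounds pull each arm
once. In an unforced round, $A_{n+1}=a_n^1$ if $D_{n+1}=1$, and
$A_{n+1}=a_n^2$ otherwise. This rule does not depend on $\delta$, and in the
analysis we let it run forever.

\medskip\noindent\textbf{Stopping Rule.} The algorithm stops at
$\tau\triangleq\inf\{n\ge K:Z_n>c_{n,\delta}\}$ and outputs
$\hat A_\tau=a_\tau^1$, where\footnote{The factor $\frac12$ in $\ell_\delta$
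is missing from the display in~\cite[Theorem 2]{MT}, but it is used in the
proof in~\cite[Appendix E]{MT}. It is needed: without it, the argument below
gives the limit $2/\Gamma$ in~\eqref{eq:main}.}
\begin{align}\label{eq:threshold}
c_{n,\delta}\triangleq\ell_\delta+6\log\Big(1+\log\frac n2\Big)\ ,\qquad
\ell_\delta\triangleq2\,\Cexp\Big(\frac12\log\frac{K-1}{\delta}\Big)\ .
\end{align}
The function $\Cexp(x)=x+O(\log x)$ is specified in Appendix~\ref{app:KK}. The
sample complexity analysis uses only that
\begin{align}\label{eq:c}
0<\ell_\delta\le c_{n,\delta}\le\ell_\delta+6\sqrt n\ ,\qquad
\ell_\delta=\log(1/\delta)+O(\log\log(1/\delta))\ \text{ as }\delta\to0\ .
\end{align}

\section{Main Results}

Section~\ref{sec:exp} derives the main theorem from three lemmas.
Section~\ref{sec:gauss} treats Gaussian bandits without forced exploration,
where only the first lemma needs a new proof. Constants may depend on the
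family, $\bmu$, and $\beta$, but not on $n$ or $\delta$.

\subsection{Exponential Family of Bandits}\label{sec:exp}

Let $\Delta$ be the smallest nonzero gap between two means. Fix, once and for
all, $\eta\in(0,\Delta/4]$ such that
$J\triangleq[\min_i\mu_i-\eta,\ \mu_1+\eta]\subset I$. Define
\begin{align}
M&\triangleq\inf\{m\ge1:|\bar Y_{i,k}-\mu_i|\le\eta
\text{ for all $i\in[K]$ and $k\ge m$}\}\ ,\\
N&\triangleq\inf\{n:T_{n,i}\ge M\text{ for all }i\in[K]\}\ .
\end{align}
From time $N\ge K$ on, all the sample means lie in $J$, and that of arm $1$ is
strictly the largest.

\begin{lemma}[Sufficient Exploration -- Exponential]\label{lem:explore}
We have $\E[M^2]<\infty$ and $\E[N]<\infty$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:explore}.
\end{proof}

The second lemma is the core of the proof, and it involves no probability.
Define the \emph{evidence} against arm $i\ne1$ at time $t$, and the smallest
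evidence, by
\begin{align}
G_{t,i}\triangleq C_i(T_{t,1},T_{t,i})\ ,\qquad
G_t\triangleq\min_{i\ne1}G_{t,i}\ .
\end{align}
Both start at $0$ and are nondecreasing in $t$. The lemma states that $G_t$
grows at the optimal rate if arm $1$ gets its share of the pulls and every
other pull goes to an arm with nearly the smallest evidence.

\begin{lemma}[Growth of the Evidence]\label{lem:growth}
Let $A_1,\dots,A_n$ be any sequence of arms, and let $\rho,\gamma\ge0$. Suppose
that for all $t\le n$,
\begin{enumerate}
\item[\rm(a)] $|T_{t,1}-\beta t|\le p\rho/2$, and
\item[\rm(b)] $G_{t,i}\le G_t+\gamma$ whenever $A_t=i\ne1$.
\end{enumerate}
Then $G_n\ge\Gamma n-K(\Gamma\rho+\gamma)$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

For TT-SPRT, the errors $\rho$ and $\gamma$ come from the first $N$ rounds, the
forced rounds, and the fluctuations of the $K+1$ martingales
\begin{align}
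S_{t,0}\triangleq\sum_{s\le t}(D_s-\beta)\ ,\qquad
S_{t,i}\triangleq\sum_{s\le t}\mathbf 1_{\{A_s=i\}}(X_s-\mu_i)
=T_{t,i}(\mu_{t,i}-\mu_i)\ ,\quad i\in[K]\ .
\end{align}
We collect these three contributions in one nondecreasing quantity,
\begin{align}
e_n\triangleq N+\sqrt n+R_n\ ,\qquad\text{where}\quad
R_n\triangleq\sum_{i=0}^K\max_{t\le n}|S_{t,i}|\ .
\end{align}

\begin{lemma}[Growth of the GLLR]\label{lem:GLLR}
There is a constant $\kappa$ such that, almost surely, for all $n\ge K$,
\begin{align}
|T_{n,1}-\beta n|\le3Ke_n\qquad\text{and}\qquad Z_n\ge\Gamma n-\kappa e_n\ .
\end{align}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:GLLR}.
\end{proof}

Evaluating the second inequality just before stopping yields the following
result, which contains~\cite[Theorem 3]{MT}.

\begin{theorem}[Sample Complexity -- Exponential]\label{thm:exp}
TT-SPRT is $\delta$-PAC, and $T_{n,1}/n\to\beta$ almost surely. There is a
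constant $\kappa'$ such that, for every $\delta\in(0,1)$,
\begin{align}\label{eq:finite}
\E[\tau]\le\Big(\sqrt{\ell_\delta/\Gamma}+\kappa'\Big)^2\ .
\end{align}
As $\delta\to0$, the right-hand side is
$\log(1/\delta)/\Gamma+O(\sqrt{\log(1/\delta)})$. Furthermore,
\begin{align}\label{eq:main}
\lim_{\delta\to0}\frac{\E[\tau]}{\log(1/\delta)}
=\frac1{\Gamma_{\bmu}(\beta)}\ .
\end{align}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Gaussian Bandits}\label{sec:gauss}

Suppose now that the arms are Gaussian with a known variance $\sigma^2$ and
pairwise distinct means. In this setting, \cite{MT} drops forced exploration,
so the only forced rounds are the first $K$, which pull each arm once. The
threshold becomes
\begin{align}\label{eq:thresholdG}
c_{n,\delta}\triangleq\ell_\delta+4\log(4+\log n)\ ,\qquad
\ell_\delta\triangleq2\,\CG\Big(\frac12\log\frac{K-1}{\delta}\Big)\ ,
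\end{align}
with $\CG$ as in Appendix~\ref{app:KK}, and it again
satisfies~\eqref{eq:c}.\footnote{In~\cite{MT}, $\CG(x)$ is replaced by its
customary approximation $x+\log x$. This exceeds $\CG(x)$ for large $x$, so
with the approximation taken literally, our proof gives Theorem~\ref{thm:gauss}
for all sufficiently small $\delta$.} As in~\cite{QKR,Shang,MT}, exploration
takes place because one of the top two arms has few samples as long as some
arm has very few. We count such rounds, in the manner of~\cite{JDK}, after
conditioning on the reward array.

\begin{lemma}[Sufficient Exploration -- Gaussian]\label{lem:exploreG}
The Gaussian version of TT-SPRT satisfies $\E[N]<\infty$.
\end{lemma}

\begin{theorem}[Sample Complexity -- Gaussian]\label{thm:gauss}
All the conclusions of Theorem~\ref{thm:exp} hold for the Gaussian version of
TT-SPRT.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gauss} for both statements.
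\end{proof}

\section{Conclusions}

We have derived the $\beta$-optimality of TT-SPRT from a deterministic property
of greedy sampling with superadditive evidence. The optimal allocation serves
only as a set of weights in the pigeonhole principle, and the algorithm need
not be shown to approach it. The same argument gives a bound at every
confidence level. We have not attempted to optimize the constant in its
remainder.

\appendix

\section{Relevant Lemma}\label{app:KK}

Let $h(u)\triangleq u-\log u$ for $u\ge1$. Let
$\tilde h(y)\triangleq h^{-1}(y)\exp(1/h^{-1}(y))$ if
$y\ge h(1/\log\frac32)$, and
$\tilde h(y)\triangleq\frac32(y-\log\log\frac32)$ otherwise. With $\zeta$
denoting the Riemann zeta function, define
\begin{align}
\Cexp(x)&\triangleq2\,\tilde h\Big(\frac{h^{-1}(1+x)+\log(2\zeta(2))}2\Big)\ ,\\
\CG(x)&\triangleq\min_{1/2<\lambda<1}
\frac{x+2\lambda-2\lambda\log(4\lambda)+\log\zeta(2\lambda)
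-\frac12\log(1-\lambda)}{\lambda}\ .
\end{align}
As $x\to\infty$, we have $h^{-1}(x)=x+O(\log x)$, and thus
$\Cexp(x)=x+O(\log x)$. We also have $x\le\CG(x)\le x+\frac12\log x+O(1)$,
where the upper bound follows by taking $\lambda=1-1/x$.

\begin{lemma}[{\cite[Theorem 7 and Section 3.2]{KK}}]\label{lem:KK}
For any arm selection rule that starts by pulling each arm once, any two arms
$i\ne j$, and any $x>0$,
\begin{align}
\P\Big(\exists n\ge K:\sum_{a\in\{i,j\}}
\big[T_{n,a}\,d(\mu_{n,a}\|\mu_a)-3\log(1+\log T_{n,a})\big]
\ge2\,\Cexp(x/2)\Big)\le\exp(-x)\ .
\end{align}
For Gaussian arms, the same holds with $2\log(4+\log T_{n,a})$ in place of
$3\log(1+\log T_{n,a})$ and $\CG$ in place of $\Cexp$.
\end{lemma}

\section{Proof of Lemma~\ref{lem:explore}}\label{app:explore}

The rewards have finite moment generating functions near $0$. By Chernoff's
bound, there is $r>0$ such that $\P(M>m)\le2K\sum_{k\ge m}\exp(-rk)$. Hence,
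$\E[M^2]<\infty$. If $KM^2\le n<N$, then $\min_iT_{n,i}<M\le\sqrt{n/K}$, so
round $n+1$ is forced and pulls an arm with fewer than $M$ samples. There are
at most $KM$ such pulls. Thus, $N\le KM^2+KM$. \qed

\section{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Let $r\ge0$, and suppose that the rounds in $(s,t]$ contain at least $\beta r$
pulls of arm $1$ and at least $\omega_ir$ pulls of arm $i$. The infimum of a
sum is at least the sum of the infima, so~\eqref{eq:C} gives
\begin{align}\label{eq:super}
G_{t,i}\ \ge\ G_{s,i}+r\,C_i(\beta,\omega_i)\ \ge\ G_s+\Gamma r\ .
\end{align}
By (a), every interval $(s,t]$ with $t\le n$ contains at least
$\beta(t-s-\rho)$ pulls of arm $1$, and at least $(1-\beta)(t-s-\rho)$ pulls of
the other arms together.

Consider a time $s<n-\rho$. Since $\sum_{i\ne1}\omega_i=1-\beta$, some arm
$i\ne1$ is pulled at least $\omega_i(n-s-\rho)>0$ times in $(s,n]$. Let $t$ be
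the last of these pulls. All of them lie in $(s,t]$, so~\eqref{eq:super}
applies with $r=\max\{t-s-\rho,0\}$. Together with (b), it yields
\begin{align}\label{eq:step}
\Gamma t-G_t\ \le\ (\Gamma s-G_s)+\Gamma\rho+\gamma\ .
\end{align}

Start from $s=0$, and keep moving from $s$ to $t$ as long as $s<n-\rho$. The
arm used in a move is not pulled in $(t,n]$, so no later move uses it. After at
most $K-1$ moves, we therefore reach a time $s\in[n-\rho,n]$, and
by~\eqref{eq:step} it satisfies $\Gamma s-G_s\le(K-1)(\Gamma\rho+\gamma)$. The
claim follows from $G_n\ge G_s$ and $\Gamma n\le\Gamma s+\Gamma\rho$. \qed

\section{Proof of Lemma~\ref{lem:GLLR}}\label{app:GLLR}

Let $L$ bound both $d$ and its Lipschitz constant on the compact set
$J\times J$. For $t\ge N$, the infima defining $\Lambda_t(1,i)$ and $G_{t,i}$
are attained in $J$. On $J$, the two functions being minimized differ by at
most $L(|S_{t,1}|+|S_{t,i}|)$. Hence,
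\begin{align}\label{eq:compare}
|\Lambda_t(1,i)-G_{t,i}|\le LR_t\qquad\text{and}\qquad|Z_t-G_t|\le LR_t\ ,
\qquad\forall\,t\ge N,\ i\ne1\ .
\end{align}
Fix $n\ge K$. An arm pulled in a forced round $t\le n$ has at most
$\sqrt n+2\le3\sqrt n$ samples after that round. In particular, there are at
most $3K\sqrt n$ forced rounds up to time $n$. We now check the two conditions
of Lemma~\ref{lem:growth} for $t\le n$.

\medskip\noindent\textbf{Condition (a).} In an unforced round $s>N$, we have
$A_s=1$ exactly when $D_s=1$. Therefore,
\begin{align}
|T_{t,1}-\beta t|\le N+3K\sqrt n+|S_{t,0}|\le3Ke_n\ .
\end{align}
This proves the first claim, and it gives (a) with $\rho=6Ke_n/p$.

\medskip\noindent\textbf{Condition (b).} Let $A_t=i\ne1$. If $t\le N$ or round
$t$ is forced, then choosing $x=\mu_1$ in~\eqref{eq:C} gives
$G_{t,i}\le LT_{t,i}\le3Le_n$. Otherwise, $i$ is the challenger at time
$t-1\ge N$, so $\Lambda_{t-1}(1,i)=Z_{t-1}$. One pull increases the evidence by
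at most $L$, and thus, by~\eqref{eq:compare},
\begin{align}
G_{t,i}\le G_{t-1,i}+L\le Z_{t-1}+LR_n+L\le G_{t-1}+2LR_n+L\le G_t+3Le_n\ .
\end{align}
Hence, (b) holds with $\gamma=3Le_n$.

\medskip
For $n\ge N$, Lemma~\ref{lem:growth} and~\eqref{eq:compare} now give
$Z_n\ge\Gamma n-\kappa e_n$ with $\kappa\triangleq6K^2\Gamma/p+3KL+L$. For
$n<N$, the same bound holds because its right-hand side is negative. \qed

\section{Proof of Theorem~\ref{thm:exp}}\label{app:main}

\textbf{Allocation to the Best Arm.} For $i\in[K]$, we have
$\max_{t\le n}|S_{t,i}|\le\max_{k\le n}k|\bar Y_{i,k}-\mu_i|$. The strong law
of large numbers, applied to the rewards and to $(D_t)$, gives $e_n/n\to0$
almost surely. By Lemma~\ref{lem:GLLR}, $T_{n,1}/n\to\beta$.

\medskip\noindent\textbf{Sample Complexity.} Fix $m\ge K$, and let
$\tau'\triangleq\min\{\tau,m\}$ and $u\triangleq\E[\tau']\ge1$. If $\tau'>K$,
the algorithm has not stopped at time $\tau'-1$, so
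$Z_{\tau'-1}\le\ell_\delta+6\sqrt{\tau'}$. Lemma~\ref{lem:GLLR} then gives
\begin{align}\label{eq:stop}
\Gamma\tau'\le\ell_\delta+(\kappa+6+\Gamma)\,e_{\tau'}\ .
\end{align}
This also holds if $\tau'=K$, since $e_{\tau'}\ge N\ge K$. Let $v$ bound the
variances of the rewards and of $D_1$. Doob's $L^2$ inequality for the stopped
martingales gives
$\E[\max_{t\le\tau'}S_{t,i}^2]\le4\,\E[S_{\tau',i}^2]\le4vu$. By Jensen's
inequality and $u\ge1$,
\begin{align}
\E[e_{\tau'}]\le\big(\E[N]+1+2(K+1)\sqrt v\big)\sqrt u\ ,
\end{align}
where $\E[N]<\infty$ by Lemma~\ref{lem:explore}. Taking expectations
in~\eqref{eq:stop} yields $u\le\ell_\delta/\Gamma+\kappa'\sqrt u$, with
$\kappa'$ independent of $m$ and $\delta$. Hence,
$\sqrt u\le\sqrt{\ell_\delta/\Gamma}+\kappa'$. Letting $m\to\infty$
proves~\eqref{eq:finite}. In particular, $\tau<\infty$ almost surely, and the
upper limit in~\eqref{eq:main} is at most $1/\Gamma$.

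\medskip\noindent\textbf{$\delta$-PAC Guarantee.} For $i\ne1$, define the event
\begin{align}\label{eq:Ei}
\mathcal E_i\triangleq\big\{\exists n\ge K:
T_{n,1}\,d(\mu_{n,1}\|\mu_1)+T_{n,i}\,d(\mu_{n,i}\|\mu_i)\ge c_{n,\delta}\big\}\ .
\end{align}
By concavity and $T_{n,1}+T_{n,i}\le n$, the two terms subtracted in
Lemma~\ref{lem:KK} add up to at most $c_{n,\delta}-\ell_\delta$. Thus,
$\P(\mathcal E_i)\le\delta/(K-1)$. Suppose that the algorithm outputs $i$ at
time $n$. Then $\Lambda_n(i,1)>c_{n,\delta}$ and $\mu_{n,i}>\mu_{n,1}$. Let $x$
be the point of $[\mu_i,\mu_1]$ closest to $\mu_{n,i}$. For both $a\in\{1,i\}$,
it lies between $\mu_{n,a}$ and $\mu_a$, so
$d(\mu_{n,a}\|x)\le d(\mu_{n,a}\|\mu_a)$. Using this $x$ in~\eqref{eq:GLLR}
shows that $\mathcal E_i$ occurs. Summing over $i$ gives
$\P(\hat A_\tau\ne1)\le\delta$, and the inequality is
strict.\footnote{It suffices that $\P(\mathcal E_i,\ \hat A_\tau=1)>0$. Choose
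a small $\epsilon>0$ with $\P(Y_{1,1}>\mu_1+2\epsilon)>0$. Given a history
ending in a correct output, and any large $k$, with positive probability all
further rewards of arm $1$ up to its $k$-th exceed $\mu_1+2\epsilon$. Its
$k$-th pull occurs by time $2Kk^2$, as in Appendix~\ref{app:explore}. The sum
in~\eqref{eq:Ei} is then at least $k\,d(\mu_1+\epsilon\|\mu_1)$, which exceeds
the threshold. In the Gaussian version, one large reward at the next pull of
arm $1$ suffices.} This completes the proof of $\beta$-optimality.

\medskip\noindent\textbf{Existence of the Limit.} Almost surely, every limit
point of $(T_{n,i}/n)_{i\in[K]}$ lies in $\mathscr W(\beta)$. The functions
$C_i$ are continuous and homogeneous, so~\eqref{eq:C} and~\eqref{eq:compare}
give $\limsup_nZ_n/n\le\Gamma$. Each $Z_n$ is almost surely finite (let
$x\to\infty$ in Lemma~\ref{lem:KK}), so $\tau\to\infty$ as $\delta\to0$. Since
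$Z_\tau>\ell_\delta$, we obtain
$\liminf_{\delta\to0}\tau/\ell_\delta\ge1/\Gamma$ almost surely. Fatou's lemma
completes the proof of~\eqref{eq:main}. \qed

\section{Proof of Lemma~\ref{lem:exploreG} and Theorem~\ref{thm:gauss}}
\label{app:gauss}

For Gaussian arms and $j\ne a_n^1$, \eqref{eq:GLLR} reads
\begin{align}
\Lambda_n(a_n^1,j)=\frac{(\mu_{n,a_n^1}-\mu_{n,j})^2}
{2\sigma^2\,(1/T_{n,a_n^1}+1/T_{n,j})}\ .
\end{align}
Define $B\triangleq\sup_{i,j,k,l}|\bar Y_{i,k}-\bar Y_{j,l}|\ge\Delta/2$ and
$H\triangleq8MB^2/\Delta^2\ge M$, which are functions of $Y$ alone. Since
$\E[\sup_k|\bar Y_{i,k}-\mu_i|^4]\le\sum_k3\sigma^4/k^2$, we have
$\E[B^4]<\infty$. The bound $\E[M^2]<\infty$ does not involve the selection
rule, so $\E[H]<\infty$ by the Cauchy-Schwarz inequality.

Let $K\le n<N$, so that $T_{n,j}<M$ for some arm $j$. We claim that
$m\triangleq\min\{T_{n,a_n^1},T_{n,a_n^2}\}\le H$. This is clear if $m<M$.
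Otherwise $j\ne a_n^1$, and the sample means of $a_n^1$ and $a_n^2$ differ by
at least $\Delta/2$, because the true means are distinct. The claim then
follows from
\begin{align}
\frac{m\Delta^2}{16\sigma^2}\le\Lambda_n(a_n^1,a_n^2)\le\Lambda_n(a_n^1,j)
\le\frac{MB^2}{2\sigma^2}\ .
\end{align}
Conditionally on $Y$, the variables $D_t$ are still independent and
${\sf Bern}(\beta)$. Given $Y$ and the past, each round $n+1$ with $K\le n<N$
therefore pulls an arm having between $1$ and $H$ samples with probability at
least $p$. There are at most $KH$ such pulls in total. Summing over $n$ gives
$p\,\E[N-K\mid Y]\le KH$, which proves Lemma~\ref{lem:exploreG}.

Appendix~\ref{app:GLLR} used forced rounds only through the bound $3\sqrt n$ on
the count of the pulled arm, which remains valid. Appendix~\ref{app:main} then
proves Theorem~\ref{thm:gauss}, with Lemma~\ref{lem:exploreG} in place of
Lemma~\ref{lem:explore}, the threshold~\eqref{eq:thresholdG}, and the Gaussian
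case of Lemma~\ref{lem:KK}. \qed

\end{document}
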